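# ON THE SOLVABILITY OF NONLINEAR EQUATIONS WITH A DEFECT OF MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ be a reflexive Banach space and $Y$ its conjugate space. Regard a set $E\subset X\times Y$ as the graph of a possibly multivalued function, and consider the equation $(x,\theta)\in E$, where $\theta$ is the zero vector. Minty [14, Theorem 2] proved it solvable when $X$ is smooth, $E$ is maximal monotonic, and $E$ has a subset on which $\langle x,y\rangle$ is bounded above and whose $y$-components have $\theta$ in the interior of their convex hull.

In Hilbert space, monotonicity means that corresponding increments of $x$ and $y$ never form an obtuse angle. Our purpose is to show that the theorem extends well past the right angle. We require of the points of $E$ only that

$$\langle x-x',y-y'\rangle\ \ge\ -\delta\,\|x-x'\|\,(\|y\|+\|y'\|).\tag{1}$$

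Maximality is replaced by a range condition, called *fullness*, which every maximal monotonic set satisfies. The convex-hull hypothesis is replaced by a version that depends on $\delta$ and concerns a bounded subset of $E$. Under these hypotheses the equation is solvable for $\delta<1/3$ in every reflexive space, and for $\delta<1/\sqrt2$ in Hilbert space. Examples show that the constant $1/\sqrt2$ is best possible, that the dependence of the hull condition on $\delta$ cannot be weakened, and that continuity is no substitute for fullness.

In Hilbert space more is true under the stronger inequality

$$\langle x-x',y-y'\rangle\ \ge\ -\delta\,\|x-x'\|\,\|y-y'\|.\tag{2}$$

Here every $\delta<\sqrt{1-4/\pi^2}=0.771\ldots$ is admissible, and fullness is automatic for everywhere-defined locally Lipschitz functions. For instance, *a locally Lipschitz map $f$ of a Hilbert space into itself is onto if $\|f(x)\|\to\infty$ as $\|x\|\to\infty$ and the angle between $x-x'$ and $f(x)-f(x')$ never exceeds $140^\circ$.*

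The case $\delta=0$ is well understood. Rockafellar [15] removed Minty's smoothness and boundedness hypotheses, and an example of Gossez [10] shows that even coercive maximal monotonic operators can have non-dense range without reflexivity. The usual relaxations of monotonicity, such as Brezis's pseudo-monotonicity [4] and maximal comonotonicity with a negative parameter [2], preserve the property on which the classical theory rests: a weak limit of approximate solutions is a solution. Under (1) or (2) this property fails for every $\delta>0$ (Remark 5). Another relaxation, star monotonicity, is treated in [5]. Inequality (2) with $-\delta$ replaced by a positive constant was studied by Kovalev [11]. Kovalev and Onninen [12] allow obtuse angles in their work on invertibility in $\mathbb R^n$. We know of no earlier version of Minty's theorem in infinite dimensions under (1) or (2) with $\delta>0$.

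Our method uses the weak limit of approximate solutions as the center for a new and smaller family of approximate solutions. The idea of shrinking a radius in this way comes from the fixed-point theorems of Goebel and Kirk [8] and of Lifshitz for uniformly Lipschitzian maps. The positive part of the unit sphere, used in Remark 2, and the constant $\pi/2$ both occur in an example of Baillon [1] in that theory. See [9] for an account of these results.

**2. Preliminaries.** Throughout, $X\ne\{\theta\}$ is reflexive and $0\le\delta<1$. Scalars are real; complex spaces are included by restricting the scalars and taking the real part of the pairing. The letter $H$ denotes a Hilbert space, identified with its conjugate. We write $P(x,y)=y$ for the projection, $K[S]$ for the convex hull of $S$, and

$$J(x)=\{j\in Y:\ \langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$

In Hilbert space $J(x)=\{x\}$.

A set $E\subset X\times Y$ has *defect* $\delta$ if every two of its points satisfy (1), and *angular defect* $\delta$ if they satisfy (2). The second property implies the first, and for $\delta=0$ both say that $E$ is monotonic. We call $E$ *full* if it is norm-closed and

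$$\inf\{\|w+\lambda j\|:\ (z,w)\in E,\ j\in J(z-c)\}=0\qquad\text{for all }c\in X,\ \lambda>0.$$

An *approximating sequence* is a bounded sequence $(x_n)$ for which there are $y_n$ with $(x_n,y_n)\in E$ and $\|y_n\|\to0$.

Two known results will be used repeatedly.

(R) If $G\subset X\times Y$ is maximal monotonic, some $(x,y)\in G$ has $-y\in J(x)$ ([16]; see [17] for an arbitrary reflexive norm). In Hilbert space, for each $t>0$, every $p\in H$ is uniquely of the form $x+ty$ with $(x,y)\in G$, and $x$ is a nonexpansive function of $p$. The graph of a continuous monotonic function $H\to H$ is maximal monotonic [13].

(V) If $\varphi$ is continuous and bounded below on a Banach space and $\gamma>0$, there is a point $c$ with $\varphi(x)\ge\varphi(c)-\gamma\|x-c\|$ for all $x$ (Ekeland [7]).

Finally, suppose that $E\subset H\times H$ has angular defect $\delta$, and put

$$L=(1-\delta^2)^{-1/2},\qquad \sigma_t(x,y)=x+ty\quad(t>0).$$

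If $\langle h,k\rangle\ge-\delta\|h\|\|k\|$, then

$$\|h+k\|^2\ge\|h\|^2-2\delta\|h\|\|k\|+\|k\|^2\ge(1-\delta^2)\max(\|h\|^2,\|k\|^2).$$

Hence any two points of $E$ satisfy

$$\max\big(\|x-x'\|,\ t\|y-y'\|\big)\le L\,\|\sigma_t(x,y)-\sigma_t(x',y')\|.\tag{3}$$

Thus $\sigma_t$ is bi-Lipschitz on $E$. In particular, $\sigma_t(E)$ is closed if and only if $E$ is closed.

**3. Fullness-theorems.**

THEOREM 1. (a) *Every maximal monotonic set in $X\times Y$ is full.*

(b) *If $\varphi:X\to\mathbb R$ is continuously Fréchet differentiable and bounded below, the graph of $\varphi'$ is full.*

(c) *A set $E\subset H\times H$ of angular defect $\delta$ is full if and only if $\sigma_1(E)=H$. In that case $\sigma_t(E)=H$ for every $t>0$.*

(d) *A set $E\subset H\times H$ of angular defect $\delta$ is full if it has the form $\{(x,y+h(x)):(x,y)\in G\}$, with $G$ maximal monotonic and $h:H\to H$ locally Lipschitz.*

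*Proof.* (a) A maximal monotonic set $E$ is closed. Apply (R) to $\{(x-c,y/\lambda):(x,y)\in E\}$.

(b) The graph is closed. By (V), for each $\gamma>0$ there is a point $z$ which minimizes

$$x\mapsto\varphi(x)+\tfrac\lambda2\|x-c\|^2+\gamma\|x-z\|.$$

Then $-\varphi'(z)$ is a subgradient at $z$ of the sum of the last two terms, which are continuous and convex. Hence $\|\varphi'(z)+\lambda j\|\le\gamma$ for some $j\in J(z-c)$.

For (c) and (d) we use the classical method of continuity. Recall that if a strict contraction is defined on an open subset of $H$, its sum with the identity has open range. We claim that *if $U\subset E$ and $\sigma_t(U)$ is open for one $t>0$, then it is open for all $t>0$.*

Indeed, $\sigma_s(U)$ is the image of $\sigma_t(U)$ under

$$p\mapsto p+(s-t)P(\sigma_t^{-1}p),$$

the inverse being taken in $E$. By (3), the second term is a strict contraction when $|s-t|<t/L$. Any positive number can be reached from $t$ in finitely many such steps, so the claim follows.

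(c) If $E$ is full, then $\sigma_1(E)$ is dense and closed, so it equals $H$. Conversely, if $\sigma_1(E)=H$, then $E$ is closed. Each $\sigma_t(E)$ is therefore closed, and it is open by the claim, so it equals $H$. Solving $z+w/\lambda=c$ with $(z,w)\in E$ shows that $E$ is full.

(d) Let $B$ be an open ball on which $h$ has Lipschitz constant $\Lambda$, and let $U=\{(x,y)\in E:x\in B\}$. Choose $t>0$ with $t\Lambda<1$, and let $T:p\mapsto x$ be the nonexpansive map which (R) provides for $G$ and $t$. Then

$$\sigma_t(U)=\{p+t\,h(Tp):\ p\in T^{-1}(B)\}$$

is open, and hence so is $\sigma_1(U)$. The sets $U$ cover $E$, so $\sigma_1(E)$ is open. It is also nonempty and closed, because $E$ is. Now apply (c).

**4. Main existence-theorem.** The first lemma supplies an approximating sequence. The other two provide ways of passing from such a sequence to an exact solution.

LEMMA 1. *Let $E$ be full, with defect $\delta$. Let $A\subset E$ and $\varepsilon>0$ be such that*

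(i) $\displaystyle\sup_{(a,b)\in A}\big(\langle v,b\rangle-\delta\|b\|\big)\ge\varepsilon$ *for every unit vector $v\in X$;*

(ii) *$A$ is bounded.*

*Put $M=\sup_{(a,b)\in A}(\langle a,b\rangle+\delta\|a\|\|b\|)$. Then $E$ has an approximating sequence, and $(x,\theta)\in E$ implies $\|x\|\le M/\varepsilon$.*

*Proof.* Let $N$ be a bound for $\|a\|$ on $A$. For $(x,y)\in E$ and $(a,b)\in A$, inequality (1) gives

$$\langle x,b\rangle\le\langle a,b\rangle+\langle x,y\rangle-\langle a,y\rangle+\delta(\|x\|+\|a\|)(\|y\|+\|b\|).$$

Move $\delta\|x\|\|b\|$ to the left side and take the supremum over $A$. By (i),

$$\varepsilon\|x\|\le M+\langle x,y\rangle+\delta\|x\|\|y\|+(1+\delta)N\|y\|.\tag{4}$$

The case $y=\theta$ is the last assertion of the lemma.

For $\lambda>0$, fullness provides $(z,w)\in E$ and $j\in J(z)$ with $\|w+\lambda j\|\le\lambda$. Writing $s=\|z\|$, we have $\langle z,w\rangle\le\lambda(s-s^2)$ and $\|w\|\le\lambda(s+1)$. So (4) yields

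$$\varepsilon s\le M+\lambda\big[-(1-\delta)s^2+(1+\delta)s+(1+\delta)N(s+1)\big].$$

The bracket is bounded above as a function of $s$. Hence, as $\lambda\to0$, the points $z$ stay bounded and $w\to\theta$.

LEMMA 2. *Let $E$ be full, with defect $\delta$. Put*

$$q=\frac{\delta}{\sqrt{1-\delta^2}}\ \text{ if } X \text{ is a Hilbert space},\qquad q=\frac{2\delta}{1-\delta}\ \text{ otherwise}.$$

*Let $(x_n)$ be an approximating sequence with weak limit $c$, and let $r=\limsup\|x_n-c\|$. Then there is an approximating sequence $(z_k)$ with a weak limit $c'$ such that*

$$\|c'-c\|\le qr,\qquad \limsup\|z_k-c'\|\le qr.$$

*Proof.* Put $\rho(z)=\limsup_n\|z-x_n\|$. Applying (1) to a point $(z,w)\in E$ and to $(x_n,y_n)$, and letting $n\to\infty$, we find

$$\langle c-z,w\rangle\le\delta\,\|w\|\,\rho(z).\tag{5}$$

By fullness with $\lambda=1/k$, choose $(z_k,w_k)\in E$ and $j_k\in J(z_k-c)$ with $\|kw_k+j_k\|\le1/k$. Put $d_k=\|z_k-c\|$. Then $\|kw_k\|\le d_k+1/k$, and

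$$\langle c-z_k,kw_k\rangle\ge d_k^2-d_k/k\ge(d_k+1/k)(d_k-2/k).$$

Thus (5) gives

$$d_k\le\delta\rho(z_k)+2/k.\tag{6}$$

Since $\rho(z_k)\le d_k+r$, the number $d=\limsup d_k$ satisfies $d\le\delta r/(1-\delta)$. In particular $(z_k)$ is bounded and $w_k\to\theta$, so $(z_k)$ is an approximating sequence.

By reflexivity we may pass to a subsequence with a weak limit $c'$. Then $\|c'-c\|\le d$ and $\limsup\|z_k-c'\|\le2d$. This settles the general case.

In Hilbert space, $\rho(z)^2=\|z-c\|^2+r^2$. Now (6) gives $d\le\delta\sqrt{d^2+r^2}$, that is, $d\le qr$. Moreover

$$\limsup\|z_k-c'\|^2=\limsup\|z_k-c\|^2-\|c'-c\|^2\le d^2,$$

which completes the proof.

LEMMA 3. *Let $E\subset H\times H$ be full, with angular defect $\delta<\sqrt{1-4/\pi^2}$. If $E$ has an approximating sequence, then $\theta\in P(E)$.*

*Proof.* The restriction on $\delta$ says that $L<\pi/2$. Put

$$Z_\eta=\{x:\ (x,y)\in E\text{ for some }y\text{ with }\|y\|\le\eta\},\qquad \varphi(c)=\sup_{\eta>0}\operatorname{dist}(c,Z_\eta).$$

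Every approximating sequence satisfies $\varphi(c)\le\liminf\|x_n-c\|$. So $\varphi$ is finite, and it has Lipschitz constant $1$. For each $c$ there is an approximating sequence with $\|x_n-c\|\to\varphi(c)$. As $E$ is closed, $\varphi(c)=0$ implies $(c,\theta)\in E$. Suppose, then, that $\varphi$ is everywhere positive.

Fix $0<\gamma<1/2$, let $c$ be the point given by (V), and put $r=\varphi(c)$. Choose an approximating sequence with $\|x_n-c\|\to r$ and with a weak limit $c'$. Put $s=\|c'-c\|$, so that $s\le r$. Then

$$(r-\gamma s)^2\le\varphi(c')^2\le\lim\|x_n-c'\|^2=r^2-s^2,$$

and therefore

$$s\le2\gamma r.\tag{7}$$

Choose $\eta$ with $\operatorname{dist}(c,Z_\eta)\ge(1-\gamma)r$, and put $t=3Lr/\eta$. By Theorem 1(c) and (3), every $p\in H$ is uniquely of the form $Rp+ty$ with $(Rp,y)\in E$, and the map $R$ has Lipschitz constant $L$. If $\|p-c\|\le2r$, then (3) also gives

$$t\|y\|=\lim t\|y-y_n\|\le L\limsup\|p-x_n-ty_n\|\le3Lr,$$

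so $Rp\in Z_\eta$.

Let $p_n=x_n+ty_n$. Then $Rp_n=x_n$ and $\|p_n-c\|\to r$. For large $n$, the image under $R$ of the segment $[c,p_n]$ is a path in $Z_\eta$ from $Rc$ to $x_n$, of length at most $L\|p_n-c\|$. This path avoids the open ball of radius $(1-\gamma)r$ about $c$, and radial projection onto the boundary of that ball does not lengthen it. Hence

$$L\|p_n-c\|\ge(1-\gamma)\,r\,\alpha_n,$$

where $\alpha_n$ is the angle between $Rc-c$ and $x_n-c$. By weak convergence and (7),

$$\lim\cos\alpha_n=\frac{\langle Rc-c,\ c'-c\rangle}{r\,\|Rc-c\|}\le2\gamma.$$

Thus $L\ge(1-\gamma)\arccos(2\gamma)$. Letting $\gamma\to0$ gives $L\ge\pi/2$, a contradiction.

THEOREM 2. (Main Existence-Theorem) *Let $X$ be a reflexive Banach space with conjugate space $Y$, and let $E\subset X\times Y$ be full. Assume one of the following:*

(a) *$E$ has defect $\delta<1/3$;*

(b) *$X$ is a Hilbert space and $E$ has defect $\delta<1/\sqrt2$;*

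(c) *$X$ is a Hilbert space and $E$ has angular defect $\delta<\sqrt{1-4/\pi^2}$.*

*Suppose that $A\subset E$ and $\varepsilon>0$ satisfy*

(i) $\displaystyle\sup_{(a,b)\in A}\big(\langle v,b\rangle-\delta\|b\|\big)\ge\varepsilon$ *for every unit vector $v\in X$;*

(ii) *$A$ is bounded.*

*Then the equation $(x,\theta)\in E$ has a solution. Every solution satisfies $\|x\|\le M/\varepsilon$, with $M$ as in Lemma 1.*

*Proof.* Lemma 1 gives the bound and an approximating sequence. In case (c), Lemma 3 finishes the proof.

In cases (a) and (b), the constant $q$ of Lemma 2 is less than $1$. Start from a weakly convergent approximating sequence and apply Lemma 2 repeatedly. This produces approximating sequences $(x^m_n)_n$, for $m=0,1,\dots$, with weak limits $c_m$ and radii $r_m=\limsup_n\|x_n^m-c_m\|$ such that

$$r_m\le q^mr_0,\qquad\|c_{m+1}-c_m\|\le q^{m+1}r_0.$$

The points $c_m$ therefore converge in norm to some $x$. For $m\ge1$, the $m$th sequence supplies a point $(z_m,w_m)\in E$ with $\|z_m-c_m\|\le r_m+1/m$ and $\|w_m\|\le1/m$. These points converge to $(x,\theta)$, which lies in $E$ because $E$ is closed.

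**5. Scope and sharpness of the main theorem.** We first recover the monotonic case, and then test the hypotheses one at a time.

REMARK 1. *Theorem 2 contains Minty's theorem, in the stronger form due to Rockafellar.* Let $E$ be maximal monotonic, hence full, and let $\theta\in\operatorname{int}K[P(E)]$. Let $A_n$ be the part of $E$ where $\|x\|,\|y\|\le n$, and let $C_n$ be the closure of $K[P(A_n)]$.

The increasing sets $C_n$ cover a ball about $\theta$. By Baire's theorem some $C_n$ has an interior point $y_0$. Also $-\tau y_0\in C_m$ for some $\tau>0$ and $m\ge n$. Thus $\theta\in\operatorname{int}C_m$, and $A_m$ satisfies (i) and (ii) with $\delta=0$.

REMARK 2. *Case* (b) *fails at $\delta=1/\sqrt2$.* In $\ell^2$, let $C$ be the cone of nonnegative sequences and $\Sigma$ the set of its unit vectors. Define a bounded skew-symmetric operator by $(Bx)_k=x_{k+1}-x_{k-1}$ for $k\ge1$, where $x_0=0$. Put

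$$E=\{(x,\ Bx+\mu x-\nu):\ x\in\Sigma,\ \mu\in\mathbb R,\ \nu\in C,\ \langle x,\nu\rangle=0\}.$$

For $(x,y)\in E$ we have $\mu=\langle x,y\rangle$ and $\nu=Bx+\mu x-y$. So $E$ is closed and $|\mu|\le\|y\|$. For two points of $E$,

$$\langle x-x',y-y'\rangle=\tfrac12(\mu+\mu')\|x-x'\|^2+\langle x',\nu\rangle+\langle x,\nu'\rangle.$$

The last two terms are nonnegative, and $\|x-x'\|\le\sqrt2$. Hence $E$ has defect $1/\sqrt2$.

If $(x,\theta)\in E$, then $\mu=0$ and $Bx\in C$, so $x_{k+2}\ge x_k$ for all $k$. No element of $\Sigma$ has this property. Thus $\theta\notin P(E)$.

Next we show that $P(E)$ is dense. Let $u\in\ell^2$. For $\mu>0$, Stampacchia's theorem on coercive bilinear forms [18] gives $x^\mu\in C$ with $\langle z-x^\mu,Bx^\mu+\mu x^\mu-u\rangle\ge0$ for all $z\in C$. Equivalently,

$$Bx^\mu+\mu x^\mu-\nu^\mu=u,\qquad\nu^\mu\in C,\qquad\langle x^\mu,\nu^\mu\rangle=0.$$

Pairing with $x^\mu$ gives $\|x^\mu\|\le\|u\|/\mu$. Pairing the difference of two such equations with $x^\mu-x^{\mu'}$ gives $\mu\|x^\mu-x^{\mu'}\|\le|\mu-\mu'|\,\|x^{\mu'}\|$, so $x^\mu$ depends continuously on $\mu$. Hence either $\|x^\mu\|=1$ for some $\mu$, in which case $u\in P(E)$, or $\|x^\mu\|<1$ for all $\mu$.

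In the second case, fix $\mu$ and let $v_m=m^{-1/2}(e_{m+1}+\dots+e_{2m})$, where the $e_k$ are the unit coordinate vectors. Then $Bv_m\to\theta$. Choose $\beta\in[0,1]$ with $x=x^\mu+\beta v_m\in\Sigma$, and let $\nu$ be the truncation of $\nu^\mu$ to its first $m$ coordinates. Then $\langle x,\nu\rangle=0$, so $P(E)$ contains

$$Bx+\mu x-\nu=u+\beta(Bv_m+\mu v_m)+(\nu^\mu-\nu).$$

For large $m$ this vector is within $2\mu$ of $u$. Since $\mu$ is arbitrary, $P(E)$ is dense.

If $(x,y)\in E$, then $(x,y-\lambda x)\in E$. Taking $y$ near $\lambda c$ shows that $E$ is full. Finally, density shows that $A=\{(x,y)\in E:\|y\|\le2\}$ satisfies (i) and (ii) with $\varepsilon=1-1/\sqrt2$.

REMARK 3. *The coefficient $\delta$ in* (i) *cannot be lowered, even in the plane.* Let $\delta>0$, let $e\in\mathbb R^2$ be a unit vector, and put

$$g(y)=\langle e,y\rangle-\delta\|y\|+1,\qquad E=\{(te,y):\ t\ge0,\ g(y)\le0,\ t\,g(y)=0\}.$$

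Clearly $\theta\notin P(E)$. If $(te,y),(t'e,y')\in E$ and $t>t'$, then $g(y)=0\ge g(y')$, whence $\langle e,y-y'\rangle\ge-\delta\|y-y'\|$. So $E$ has angular defect $\delta$. For each $p$, either $g(p)\le0$ or $g(p-te)=0$ for some $t>0$. Thus $\sigma_1(E)=\mathbb R^2$, and $E$ is full.

Let $0\le\delta'<\delta''<\delta$ and $R=1/(\delta-\delta'')$. Then $E$ contains the bounded set

$$A=\{(\theta,Rb):\ \|b\|=1,\ \langle e,b\rangle\le\delta''\}.$$

Every unit vector $v$ makes an angle of at most $\arccos\delta''$ with one of these vectors $b$. Hence (i) holds with $\delta'$ in place of $\delta$ and with $\varepsilon=R(\delta''-\delta')$.

REMARK 4. *In cases* (a) *and* (b) *with $\delta>0$, fullness cannot be replaced by Lipschitz continuity.* By [3], there is a Lipschitz retraction of the unit ball of $\ell^2$ onto the unit sphere. Extend it by the identity to a map $g:\ell^2\to\ell^2$, with Lipschitz constant $\Lambda$. Then $\|g(z)\|\ge1$ and $\|g(z)-z\|\le2$. On the orthogonal sum of $N$ copies of $\ell^2$, put

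$$f(x)=\big(g(2x_1),\ g(4x_2),\ \dots,\ g(2^Nx_N)\big).$$

Then $\|f(x)\|\ge\sqrt N$, so $f$ has no zero.

Let $h=x-x'$ and $s=\|h\|>0$. The $k$th term of $\langle h,f(x)-f(x')\rangle$ is at least $-\Lambda2^ks^2$. It is also at least $2^k\|h_k\|^2-4\|h_k\|\ge-4\cdot2^{-k}$. Using the first bound when $2^ks\le1$ and the second otherwise, we get

$$\langle h,f(x)-f(x')\rangle\ge-(2\Lambda+8)s.$$

So the graph of $f$ has defect $\delta$ as soon as $(\Lambda+4)/\sqrt N\le\delta$. Since $f$ differs from a linear isomorphism by a bounded map, its graph over a large ball satisfies (i) and (ii).

REMARK 5. *Weak limits of solutions need not be solutions.* Let $\delta>0$, and let $Q$ be the nearest-point map onto the unit ball of $\ell^2$. On $\mathbb R\oplus\ell^2$ put

$$f(s,z)=(s-\delta\|z\|,\ z-Qz).$$

This map is Lipschitz, and its norm tends to infinity with that of its argument. Let $D$ be the increment of its first component between two points. Since $I-Q$ is monotonic, the left side of (2) is at least $(s-s')D\ge-\delta\|z-z'\|\,|D|$. So the graph has angular defect $\delta$. Yet $f$ vanishes at each $(\delta,e_n)$ and not at their weak limit $(\delta,\theta)$.

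REMARK 6. In finite dimensions every $\delta<1$ is admissible in Theorem 2, since the sequence of Lemma 1 has a convergent subsequence. We do not know whether the constants in (a) and (c) are best possible. Nor do we know whether the graph of a merely continuous map $H\to H$ of angular defect $\delta>0$ must be full.

**6. An application.** Minty [14, Theorem 3] applied his theorem to maps with a dissipative differential. For continuously differentiable maps, and after a change of sign, that hypothesis is the case $\delta=0$ of condition (α) below. An angle of $140^\circ$ corresponds to $\delta=\sin50^\circ=0.766\ldots$, which is within the permitted range.

THEOREM 3. *Let $0\le\delta<\sqrt{1-4/\pi^2}$, and let $f:H\to H$ satisfy one of the following:*

(α) *$f$ is continuously Fréchet differentiable, and $\langle h,f'(x)h\rangle\ge-\delta\|h\|\,\|f'(x)h\|$ for all $x,h\in H$;*

(β) *$f$ is the sum of a continuous monotonic map and a locally Lipschitz map, and its graph has angular defect $\delta$.*

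*Then $f(x)=u$ is solvable whenever there are $\varepsilon>0$ and a bounded set $B$, with $f(B)$ bounded, such that*

$$\sup_{x\in B}\big(\langle v,f(x)-u\rangle-\delta\|f(x)-u\|\big)\ge\varepsilon\qquad\text{for every unit vector }v.$$

*If $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, the equation is solvable for every $u\in H$.*

*Proof.* We first show that (α) implies (β). Apply Theorem 1(c), (d) and inequality (3) to the graph of the linear map $f'(x)$. They show that $I+tf'(x)$ is invertible for all $x$ and all $t>0$, with inverse of norm at most $L$.

Hadamard's theorem [6, §15] states that a continuously differentiable map between Banach spaces is bijective if its differentials have uniformly bounded inverses. So $I+tf$ is bijective, and by the mean-value inequality its inverse has Lipschitz constant $L$. Writing $h=x-x'$ and $k=f(x)-f(x')$, we obtain

$$\|h+tk\|^2\ge(1-\delta^2)\|h\|^2\qquad(t>0).$$

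If $\langle h,k\rangle<0$, the choice $t=-\langle h,k\rangle/\|k\|^2$ gives $\langle h,k\rangle^2\le\delta^2\|h\|^2\|k\|^2$. Thus (2) holds. A continuously differentiable map is locally Lipschitz, so (β) follows.

Now assume (β). The graph $E$ of $f-u$ has angular defect $\delta$, and it is full by Theorem 1(d). The first assertion is therefore case (c) of Theorem 2.

For the second assertion, Theorem 1(c) provides points $x_n$ with $x_n+n(f(x_n)-u)=\theta$. Apply (3), with $t=n$, to the points of $E$ over $x_n$ and over $\theta$. This gives

$$\|f(x_n)-f(\theta)\|\le L\,\|f(\theta)-u\|.$$

By the growth hypothesis $(x_n)$ is bounded, and so $f(x_n)-u=-x_n/n\to\theta$. Thus $(x_n)$ is an approximating sequence, and Lemma 3 supplies a solution.
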